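# Seller Data Pooling and the Limits of Intertemporal Demand Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caldentey and Xie (2026) show that a marketplace can raise its sellers' forecast errors, and hence their safety stocks, by routing orders so that no seller can infer market demand. We ask how much of this effect survives when sellers pool their sales histories. We keep their model of stationary Gaussian demand and deterministic linear allocation. We study the rules that, like theirs, give each of $N$ sellers an equal share of current demand plus an offset determined by the past. For this class we characterize exactly the forecast errors that can be imposed simultaneously on all coalitions. Suppose a seller's root forecast error is $\alpha$ times its value under uniform splitting. Then the seller has $k-1$ partners with whom this factor falls to at most $\alpha^{(N-k)/(N-1)}$, and one finite-memory rule attains this bound for every coalition at once. For i.i.d. demand, we also determine the least additional variance needed to withstand coalitions of size $k$. The answer is exact for $k=1$, for $k=N-1$, and for every $k$ above an explicit level of protection. In all remaining cases it is determined within an absolute constant.

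**Key words:** Demand allocation; Information sharing; Coalitions; Inner–outer factorization; Online marketplaces.

## 1. Introduction

A platform that routes orders decides what its sellers can learn from their own sales. Caldentey and Xie (2026), henceforth CX, turn this observation into an instrument of inventory control. Splitting demand uniformly gives every seller a root mean squared forecast error (root MSFE) of $\sigma_{\rm L}$. By adding offsets based on one or two lags of demand, the platform can raise this error to any $\sigma>\sigma_{\rm L}$, equally for all sellers. Safety stocks rise in proportion.

Each seller in that model forecasts alone. Yet sellers can exchange records or hire the same forecasting service, and under the CX rules they gain a great deal by doing so. With an even number of sellers, two who receive opposite offsets recover market demand by adding their sales. This leads to the question of this paper: *"How much forecast uncertainty can a platform sustain when sellers compare their sales, and at what cost?"*

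We study the *routable* policies of the CX model, in which each seller's deviation from the uniform share is fixed before the period begins. This is the form required by the order-level routing algorithm of CX. A coalition then remains uncertain only through non-invertible factors that all its members share. Market clearing prevents any factor from being shared by everyone. The platform's problem is to arrange the overlaps.

We obtain three sets of results. First, we characterize all implementable profiles of coalition forecast errors. The characterization yields a sharp pooling law: every seller with individual error $\sigma$ belongs to a coalition of size $k$ whose error is at most

$$\sigma^{\frac{N-k}{N-1}}\;\sigma_{\rm L}^{\frac{k-1}{N-1}},$$

and a single neutral policy holds all coalitions at this level. Second, keeping every coalition of size $k$ from recovering demand requires at least $k$ lags of memory, and $k+3$ lags suffice for large $\sigma$. Third, for i.i.d. demand we quantify the variance that such protection costs. For instance, suppose every $N-1$ sellers must face $u>1$ times the uniform MSFE. Then the infimum of the relative increase in average seller variance is

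$$(1-u^{1-N})(1+u+\dots+u^{N-1}).$$

**Roadmap.** Section 2 discusses earlier work and Section 3 sets up the model. Section 4 expresses pooled forecasts through common inner factors. Section 5 contains the main results, which Section 6 applies to a numerical instance. Sections 7 and 8 discuss scope and conclude. Proofs are in Appendix A.

## 2. Related Literature

Our work draws on research in supply chain forecasting, secret sharing, and the design of analytic filters.

### 2.1. Invertibility and information sharing

Gaur et al. (2005) relate the value of sharing ARMA demand to whether it can be inferred from orders. Kovtun et al. (2018) compare observing two streams with observing their sum. Caldentey et al. (2025) optimize a retailer's ordering filter in Hardy space. Wen et al. (2026) derive exact inventory–forecast frontiers for one retailer and one supplier under MA(1) and AR(1) demand.

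The closest paper is CX. It determines the common individual forecast errors that are implementable, and shows that departing from uniform splitting carries a positive "volatility tax." It does not consider coalitions or compute the least tax.

That a vector of observations is non-invertible only through common inner factors is a consequence of Beurling (1949). Anderson and Deistler (2008) show that common zeros are generically absent from tall rational filters. We claim no novelty for this principle.

### 2.2. Secret sharing

Shamir (1979) and Ito et al. (1989) use a randomizing dealer to control which coalitions can recover a secret. Our assignment of a hidden component to each set of sellers parallels the construction of Ito et al. Gradual leakage resembles the ramp schemes of Blakley and Meadows (1985). The set functions that arise are of the completely monotone type studied by Choquet (1954). Our platform, however, has no private randomness, and its shares must be causal and sum to demand.

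### 2.3. Analytic filter design

Our extremal filters have zeros at scaled roots of unity. This symmetry is familiar from the feedback codes of Kramer (2002) and Ardestanizadeh et al. (2012). To combine filters, we localize them on arcs and multiply by a high power of $z$, a device from the theory of analytic discs (Bu and Schachermayer 1992, Poletsky 1993). We use a multiplicative version, because approximation alone would destroy the common zeros.

**Positioning and contributions.** To our knowledge, the characterization of coalition forecast errors, the pooling law, and the variance formulas are new. They extend the implementability result of CX from one number to all $2^N-1$ coalitions. For routable policies and i.i.d. demand, they also replace the qualitative volatility tax by its value.

## 3. Model Setup

⋄ **Market demand.** There are $N\ge2$ sellers, indexed by $[N]=\{1,\dots,N\}$. Market demand is $D_t=\mu+\psi(\mathcal B)\epsilon_t$ for $t\in\mathbb Z$. Here $\mathcal B$ is the backshift operator and the $\epsilon_t$ are independent standard normal variables. The function $\psi$ is an outer function in the Hardy space $\mathbb H^2$ with real coefficients, so demand is invertible. Put $\sigma_{\rm L}=|\psi(0)|/N$.

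⋄ **Allocation policies.** We describe a policy relative to the uniform split, as in Definition 3 of CX.

**Definition 1 (Routable policy).** A routable policy is a tuple $T=(T_n)_{n\in[N]}$ of functions with real coefficients such that $T_n,\ \psi T_n\in\mathbb H^2$ and

$$\sum_{n}T_n=N,\qquad T_n(0)=1\quad\text{for all }n.\tag{1}$$

Seller $n$ receives $D_{nt}=\mu/N+N^{-1}(\psi T_n)(\mathcal B)\epsilon_t$. The policy has *memory $q$* if all $T_n$ are polynomials of degree at most $q$.

The condition $T_n(0)=1$ says that the offset $D_{nt}-D_t/N$ depends only on earlier periods. The policies in Propositions 3 and 4 of CX are routable.

⋄ **Data pooling.** A coalition is a nonempty set $S\subseteq[N]$. Its members know the policy and share their entire sales histories, but keep separate inventories. The safety stock of a member $n$ is proportional to $\sigma_S$, where

$$\sigma_S^2=\operatorname{Var}\big(D_{n,t+1}\mid D_{js}:\ j\in S,\ s\le t\big).$$

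Lemma 1 shows that this quantity is the same for all $n\in S$. We call $(\sigma_S)_S$ the *profile* of the policy and write $\sigma_n=\sigma_{\{n\}}$. The policy is *neutral at level $\sigma$* if $\sigma_n=\sigma$ for all $n$. A coalition is *revealing* if its history determines the history of market demand.

## 4. Preliminaries

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the norm and inner product of $\mathbb H^2$; see Garnett (2007) for background. An inner function $I$ *divides* $f$ if $f/I\in\mathbb H^2$. All our inner functions are nonzero at the origin, and we normalize them to be positive there.

### 4.1. Pooled forecasts and common inner factors

Let $I_n$ be the inner factor of $T_n$, and let $I_S$ be the greatest common inner divisor of $\{I_n:n\in S\}$.

**Lemma 1 (Pooled root MSFE).** *Under a routable policy, $\sigma_S=\sigma_{\rm L}/I_S(0)$. The coalition $S$ is revealing if and only if $\sigma_S=\sigma_{\rm L}$.*

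**Example 1 (The CX policies).** Let $\alpha=\sigma/\sigma_{\rm L}>1$. For even $N$, CX use $T_n=1+(-1)^n\alpha z$, so any two sellers of opposite parity are revealing. For odd $N$, they use $T_2=1-\alpha z^2$ and $T_3=1-\alpha z$. These have no common zero, so $\{2,3\}$ is revealing. ∎

### 4.2. Decomposing what sellers cannot see

The next lemma sorts inner factors according to which sellers share them. Throughout, $A$ ranges over the nonempty **proper** subsets of $[N]$.

**Lemma 2 (Weights).** *Every tuple in $\mathbb H^2$ satisfying (1) determines inner functions $J_A$ such that $I_S=\prod_{A\supseteq S}J_A$ for all coalitions $S$.*

We call $w_A=-\log J_A(0)\ge0$ the *weight* of $A$. A simple zero at $a$ in the unit disk, shared by exactly the sellers in $A$, contributes $\log(1/|a|)$ to $w_A$.

**Example 2 (A policy that withstands pairs).** For $N=3$, take

$$T_1=(1-2z)(1+2z),\quad T_2=(1-2z)(1+2z^2),\quad T_3=(1+2z)(1+2z^2).$$

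These sum to $3$, and each pair has weight $\log 2$. A single seller faces $4\sigma_{\rm L}$, any pair faces $2\sigma_{\rm L}$, and all three together face $\sigma_{\rm L}$. ∎

## 5. Optimal Demand Allocation under Data Pooling

Lemmas 1 and 2 restrict the form of a profile. Our first main result shows that there is no other restriction.

**Proposition 1 (Implementable profiles).** *For any market demand $\psi$, positive numbers $(\sigma_S)_S$ form the profile of a routable policy if and only if there are numbers $w_A\ge0$ with*

$$\log\frac{\sigma_S}{\sigma_{\rm L}}=\sum_{S\subseteq A\subsetneq[N]}w_A\qquad\text{for every coalition }S.\tag{2}$$

*Every such profile is implemented exactly by a policy with finite memory.*

By Möbius inversion, (2) is equivalent to $\sigma_{[N]}=\sigma_{\rm L}$ together with the inequalities $\sum_{S\supseteq A}(-1)^{|S\setminus A|}\log\sigma_S\ge0$ for all $A$.

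The difficulty lies in sufficiency. Interpolation can create the desired common zeros, but clearing the market generally introduces further zeros, which change the profile. We avoid this by running different policies on different frequency bands.

Call a tuple $F$ a *block* if it satisfies (1) and is analytic on a neighborhood of the closed unit disk. Blocks may have complex coefficients. For a block or a policy, define

$$\tau(F)=\frac1N\sum_n\|F_n-1\|^2=\frac1N\sum_n\|F_n\|^2-1.$$

**Lemma 3 (Mixing).** *Let $F^1,\dots,F^p$ be blocks, let $\lambda_i\ge0$ with $\sum_i\lambda_i\le1$, and let $\delta>0$. There is a finite-memory routable policy $T$ with*

$$w_A(T)=\sum_i\lambda_i\,w_A(F^i)\ \text{ for all }A,\qquad \tau(T)\le\sum_i\lambda_i\,\tau(F^i)+\delta.$$

Proposition 1 identifies the platform's best protection against pooling.

**Corollary 1 (Pooling law).**

*(a) Under any routable policy, for each seller $n$ and each $1\le k\le N$, some coalition $S\ni n$ of size $k$ satisfies*

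$$\sigma_S\le\sigma_{\rm L}\,(\sigma_n/\sigma_{\rm L})^{\frac{N-k}{N-1}}.\tag{3}$$

*(b) For every $\sigma\ge\sigma_{\rm L}$, some finite-memory routable policy, neutral at level $\sigma$, gives equality in (3) for all coalitions of all sizes.*

At a given individual level, the platform therefore need not know the size of the coalition it faces. One policy maximizes $\min_{|S|=k}\sigma_S$ for every $k$. Part (a) also rules out an analogue of a perfect threshold scheme with threshold above two: a seller with $\sigma_n>\sigma_{\rm L}$ always gains from some single partner. The platform does retain full control over who learns everything.

**Corollary 2 (Revealing coalitions).** *Let $\mathcal R$ be a family of coalitions that contains $[N]$, contains no singleton, and is closed under taking supersets. For every $\sigma>\sigma_{\rm L}$, some finite-memory routable policy, neutral at level $\sigma$, has $\mathcal R$ as its family of revealing coalitions.*

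### 5.1. Memory

The weakness seen in Example 1 extends to every rule with short memory.

**Proposition 2 (Memory and coalition size).**

*(a) Under a routable policy with memory $q$, every seller belongs to a revealing coalition of size at most $q+1$.*

*(b) For $1\le k\le N-1$ and all sufficiently large $\sigma$, some routable policy with memory $k+3$ is neutral at level $\sigma$ and has no revealing coalition of size $k$.*

### 5.2. The volatility tax

In this subsection demand is i.i.d., so $\psi$ is constant. The average of the sellers' variances is then $\sigma_{\rm L}^2(1+\tau(T))$, and $\tau(T)$ measures the volatility tax. For $1\le k\le N-1$ and $\beta>1$, define

$$\tau_k(\beta)=\inf\big\{\tau(T):\ T\text{ routable and neutral},\ \ \sigma_S\ge\beta\sigma_{\rm L}\text{ whenever }|S|=k\big\}.$$

For $y>x>1$ and $u>1$, put

$$\Lambda(x,y)=\frac{(x-1)(y-1)}{y-x},\qquad \Theta(u)=\Lambda(u^{N-1},u^N)=(1-u^{1-N})\sum_{i=0}^{N-1}u^i.$$

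**Proposition 3 (Exact tax).** *Let demand be i.i.d., let $1\le k\le N-1$ and $\beta>1$, and set $u=\beta^{2/(N-k)}$.*

*(a) Without pooling, $\tau_1(\beta)=\beta^2-1+\dfrac{(\beta^2-1)^2}{\beta^{2N}-\beta^2}$.*

*(b) If $k=N-1$, or if $k\ge2$ and $u\ge N$, then $\tau_k(\beta)=\Theta(u)$.*

*These infima are approached by finite-memory policies.*

The number of sellers plays opposite roles in the two extreme cases. Without pooling, the tax falls exponentially fast in $N$ toward $\beta^2-1$. Against coalitions of size $N-1$, it grows like $\beta^{2N}$.

The next result covers the remaining parameters. Let $p_k(m)=\binom mk/\binom Nk$, the probability that a random coalition of size $k$ lies inside a given set of size $m$.

**Proposition 4 (All coalition sizes).** *Let demand be i.i.d. and let $1\le k\le N-1$.*

*(a) With $m=\lfloor N(k-1)/k\rfloor+1$,*

$$\lim_{\beta\downarrow1}\frac{\tau_k(\beta)}{2\log\beta}=\frac{m}{(N-m)\,p_k(m)}.$$

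*(b) For every $\beta>1$, with $u=\beta^{2/(N-k)}$,*

$$L\le\tau_k(\beta)\le19L,\qquad\text{where}\quad L=\max_{1\le j\le k}\frac{j(N-1)}{N-j}\,(u^{N-j}-1).$$

The cheapest design thus depends on how much protection is wanted. For weak protection, each hidden factor should be shared by about a fraction $1-1/k$ of the sellers. For strong protection with $k\ge2$, it should be shared by all sellers but one. For fixed $k\ge2$, the marginal tax in (a) tends to $k^k/(k-1)^{k-1}$ as $N\to\infty$.

## 6. Illustrative Example

The instance in Section 6 of CX has i.i.d. demand, $N=10$ and $\sigma_{\rm L}=0.5$. The platform's optimum is $\sigma^\star\approx8.87$, and participation limits the individual error to $\sigma_{\rm U}\approx33$. The table reports the smallest root MSFE among coalitions of each size.

| Coalition size | 1 | 2 | 3 | 5 | 9 | 10 |
|---|---|---|---|---|---|---|
| CX policy | 8.87 | 0.50 | 0.50 | 0.50 | 0.50 | 0.50 |
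| Policy of Corollary 1(b) | 8.87 | 6.44 | 4.68 | 2.47 | 0.69 | 0.50 |

Under the CX policy, one suitable partner cuts a seller's safety stock by 94%. Under the second policy, each additional partner cuts it by 27%. No neutral routable policy at this level improves any entry of the second row.

The CX policy gives each seller a variance of about 79. By Proposition 3(b) with $k=9$ and the construction in its proof, the infimum of the average variance for the second row is about 166.

Suppose instead that the platform wants every coalition of size $k$ to face an error of at least $8.87$. By Corollary 1, the individual level must be at least about $12.7$ for $k=2$, $20.2$ for $k=3$, and $37.4$ for $k=4$. The last value exceeds $\sigma_{\rm U}$. Hence no neutral routable policy preserves the CX optimum against four sellers while remaining acceptable to every seller who forecasts alone.

These numbers serve only for comparison. Mean demand per seller is $1.5$, so negative allocations are frequent in this instance under either policy.

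## 7. Discussion

### 7.1. Correlated demand

Propositions 1 and 2 and both corollaries hold for every $\psi$. In general, the average seller variance exceeds its uniform value by $N^{-3}\sum_n\|\psi(T_n-1)\|^2$, because the cross terms sum to zero. The ratios $\sigma_S/\sigma_{\rm L}$ do not depend on $\psi$. So if $c\le|\psi|^2\le C$ on the unit circle, the least additional variance lies between $c\,\tau_k(\beta)/N^2$ and $C\,\tau_k(\beta)/N^2$.

### 7.2. The role of the assumptions

The pooling law fails without a condition on current shares. The constant policy $T=(3,3,-3)$ is admissible in CX and gives every coalition the error $3\sigma_{\rm L}$. It does so by taking an order away from seller 3 whenever a new one arrives. The law also relies on deterministic allocation, since no coalition can forecast fresh independent noise in the offsets.

Finally, protection against coalitions with infinitely long, noiseless records requires exact common factors. Our results concern this benchmark. We do not analyze rounding or finite records.

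## 8. Conclusion

Under routable policies, pooling always erodes the uncertainty that a platform creates. The platform can slow the erosion to a constant factor per additional member, and at a given individual level it can do no better. Doing so costs memory and variance.

Two questions remain open. For $2\le k\le N-2$ and $\beta^2<N^{N-k}$, we have determined $\tau_k(\beta)$ only to first order at $\beta=1$ and within a factor of 19 elsewhere. We also do not know the least memory that attains the pooling law exactly.

## Appendix A: Proofs

Integrals and arc lengths refer to normalized Lebesgue measure on the unit circle. Besides canonical factorization, we use two published results.

* **Beurling's theorem** (Garnett 2007, Ch. II). The closed span of $\{z^jf_n: j\ge0,\ n\in S\}$, for nonzero $f_n\in\mathbb H^2$, is $I\mathbb H^2$. Here $I$ is the greatest common divisor of their inner factors.
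* **The Boyd–Lawton theorem** (Boyd 1981, Lawton 1983). For a nonzero complex polynomial $P$ in two variables, $\int\log|P(z,z^K)|\to\iint\log|P(z,\zeta)|$ as $K\to\infty$.

**Proof of Lemma 1.** By Gaussianity, conditional expectation is orthogonal projection. Identify $\epsilon_{t+1-j}$ with $z^j$ and extend scalars to $\mathbb C$, which does not change distances. Since $\psi$ is outer, Beurling's theorem identifies the span of the coalition's centered history with $zI_S\mathbb H^2$.

For $n\in S$, the variable $D_{n,t+1}-\mu/N$ corresponds to $I_Sg$, where $g=\psi T_n/(NI_S)\in\mathbb H^2$. Multiplication by $I_S$ is an isometry. The distance from $I_Sg$ to $zI_S\mathbb H^2$ is therefore $|g(0)|=\sigma_{\rm L}/I_S(0)$.

The history of market demand spans $z\mathbb H^2$. So $S$ is revealing exactly when $I_S=1$, which is equivalent to $I_S(0)=1$. ∎

**Proof of Lemma 2.** For $d\in[0,\infty)^N$ and nonempty $E\subseteq[N]$, put $d_E=(\min_{n\in E}d_n-\max_{n\notin E}d_n)^+$, with $\max\emptyset=0$. This is the length of the set of $r>0$ for which $\{n:d_n\ge r\}=E$. Hence

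$$\min_{n\in S}d_n=\sum_{E\supseteq S}d_E.$$

Apply this identity to the orders of vanishing of the $I_n$ at each point of the disk. Apply it also to the densities of their singular measures with respect to the sum of those measures. The resulting orders and singular measure define an inner function $J_E$, and $I_S=\prod_{E\supseteq S}J_E$. Finally, $J_{[N]}$ divides $\sum_nT_n=N$, so it equals $1$. ∎

**Proof of Lemma 3.** Discard the blocks with $\lambda_i=0$.

*Step 1: Elementary blocks.* For $|A|=m$ and $c>0$, set

$$E^A_n=e^{cz}\quad(n\notin A),\qquad E^A_n=\frac{N-(N-m)e^{cz}}m\quad(n\in A).$$

This is a block, and all its weights other than $w_A$ vanish. The sellers in $A$ share a zero at $c^{-1}\log\frac N{N-m}$, so $w_A(E^A)\to\infty$ as $c\to\infty$.

*Step 2: Products of localized blocks.* Suppose for this step that $\sum_i\lambda_i<1$. Choose disjoint closed arcs $\Gamma_i$ of length $\lambda_i/2$ in the open upper half circle. For small $\eta>0$, enlarge them to disjoint open arcs $\Gamma_i'$ in that half circle, of length at most $\lambda_i/2+\eta$.

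Choose polynomials $h_i$ such that, on the circle, $|h_i|\le1$ everywhere, $|h_i|\ge1-\eta$ on $\Gamma_i$, and $|h_i|<\eta$ off $\Gamma'_i$. To obtain one, approximate a continuous bump by a trigonometric polynomial and multiply by a power of $z$.

Let $\phi_i=z^Kh_i$. For large $K$, we have $|\phi_i|<\eta$ on the closed disk outside the sector $\{r\zeta:0<r\le1,\ \zeta\in\Gamma_i'\}$. Near the circle this follows from continuity of $h_i$, and elsewhere from the factor $z^K$. For amplitudes $s_i\in[0,1]$, define

$$\hat F^i=F^i\circ(s_i\phi_i),\qquad G_n(z)=\prod_i\hat F^i_n(z)\,\overline{\hat F^i_n(\bar z)},\qquad T_n=\frac{N\,G_n}{\sum_jG_j}.$$

Thus $G$ is the coordinatewise product of $2p$ blocks and has real coefficients. At each point of the closed disk, all but at most one of these blocks equal $(1,\dots,1)+O(\eta)$. Here and below, the constants depend only on the $F^i$.

It follows that $\sum_jG_j=N+O(\eta)$. For small $\eta$, the tuple $T$ is therefore a real block, and at each point it is within $O(\eta)$ of the one remaining block. At most one of the $2p$ blocks has a vanishing coordinate at any point. Consequently

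$$w_A(T)=2\sum_iw_A(\hat F^i),\qquad\tau(T)\le2\sum_i\tau(\hat F^i)+O(\eta).\tag{A1}$$

Let $\nu^i_A(a)$ be the order at $a$ of the factor $J_A$ of $F^i$, which is a finite Blaschke product. Composition multiplies all orders at a point by the same local degree. Jensen's formula therefore gives

$$w_A(\hat F^i)=\sum_{0<|a|<1}\nu_A^i(a)\int\log|1-s_i\phi_i/a|.$$

Each integral vanishes at $s_i=0$. It is continuous in $s_i$, being the sum of $\log^+|\cdot|$ over the roots of the reversed polynomial, which is monic. At $s_i=1$, the Boyd–Lawton theorem and Jensen's formula show that as $K\to\infty$ it tends to

$$\int\log^+|h_i/a|=\frac{\lambda_i}2\log\frac1{|a|}+O(\eta).$$

Hence

$$\lim_{K\to\infty}2w_A(\hat F^i)=\lambda_iw_A(F^i)+O(\eta)\qquad\text{when }s_i=1.\tag{A2}$$

Next write $F^i_n-1=\sum_{j\ge1}f_jz^j$, where $\sum_j|f_j|<\infty$. For $j\ne l$, the products $\langle\phi_i^j,\phi_i^l\rangle$ are bounded by $1$ and tend to $0$ as $K\to\infty$. Also $\|\phi_i^j\|^2\le\lambda_i/2+2\eta$. Expanding the square gives

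$$\limsup_{K\to\infty}\ \sup_{s_i}\ 2\tau(\hat F^i)\le\lambda_i\tau(F^i)+O(\eta).\tag{A3}$$

*Step 3: Exact weights.* Let $w^*_A=\sum_i\lambda_iw_A(F^i)$. For each $A$ with $w_A^*>0$, fix an elementary block with $w_A(E^A)>2^Nw^*_A$.

For small $\theta>0$, apply Step 2 to the following collection. Take the $F^i$ with fractions $(1-\theta)\lambda_i$ and amplitudes $1$, and the $E^A$ with fractions $\theta2^{-N}$ and amplitudes $s_A$. These fractions sum to less than $1$.

By (A1), $w_A(T)=0$ when $w_A^*=0$. Otherwise $w_A(T)$ is a continuous function of $s_A$ alone. Take $\eta$ small and then $K$ large. By (A2), $w_A(T)<w^*_A$ at $s_A=0$ and $w_A(T)>w_A^*$ at $s_A=1$. Choose each $s_A$ to give equality.

By (A1) and (A3), the elementary blocks add only $O(\theta)+O(\eta)$ to the bound on $\tau(T)$. Choosing $\theta$, $\eta$ and $K$ in this order gives $\tau(T)\le\sum_i\lambda_i\tau(F^i)+\delta/2$.

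*Step 4: Finite memory.* Choose $r>1$ such that $T$ is analytic near $\{|z|\le r\}$ and no $T_n$ vanishes on $|z|=r$. Let $P$ be the real monic polynomial whose zeros, with multiplicity, are those of $z\prod_nT_n$ in $|z|<r$.

Write $T_n=R_n+PU_n$, where $R_n$ is a polynomial with $\deg R_n<\deg P$ and $U_n$ is analytic near $\{|z|\le r\}$. This representation is unique. Hence its terms have real coefficients, $\sum_nR_n=N$ and $\sum_nU_n=0$.

Replace all $U_n$ by their Taylor polynomials of a common large degree. The resulting real polynomials satisfy (1) and converge to $T_n$ uniformly on $|z|\le r$. They vanish at each zero of $T_n$ there to at least the same order. By Rouché's theorem they eventually have no additional zeros there. The weights are then unchanged, and $\tau$ changes by less than $\delta/2$. ∎

**Proof of Proposition 1.** Necessity follows from Lemmas 1 and 2. For sufficiency, choose elementary blocks with $w_A(E^A)>2^Nw_A$, and apply Lemma 3 with $\lambda_A=w_A/w_A(E^A)$. ∎

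**Proof of Corollary 1.** (a) Choose the $k-1$ partners of $n$ uniformly at random. Only sets $A\ni n$ can contain $S$, and each omits some seller $j\neq n$. Thus $\Pr(S\subseteq A)\le\Pr(j\notin S)=(N-k)/(N-1)$. Taking expectations in (2) proves (3) for some $S$.

(b) Give each set of size $N-1$ the weight $\log(\sigma/\sigma_{\rm L})/(N-1)$, and give all other sets weight zero. A coalition of size $k$ lies in exactly $N-k$ of the weighted sets. ∎

**Proof of Corollary 2.** Give a small positive weight to each $A\notin\mathcal R$ with $|A|\ge2$, and weight zero to members of $\mathcal R$. Choose positive singleton weights so that $\sum_{A\ni n}w_A=\log(\sigma/\sigma_{\rm L})$ for every $n$. The sum in (2) then vanishes exactly when $S\in\mathcal R$. ∎

**Proof of Proposition 2.** (a) The inner factor of $T_n$ is a Blaschke product with at most $q$ zeros. At each zero, (1) provides a seller whose filter does not vanish. These sellers together with $n$ form a revealing coalition.

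(b) Fix distinct $a_1,\dots,a_{k+1}\in(0,1)$ and let $P=z\prod_i(z-a_i)$. Let $R_n$ be the polynomial of degree at most $k+1$ with $R_n(0)=1$ and $R_n(a_i)=N\,\mathbf 1\{n=i\}$. Then $\sum_nR_n=N$.

Let $U_n=(-1)^n$, except that for odd $N$ we take $U_1=\frac12+z$ and $U_2=\frac12-z$. In both cases $\sum_nU_n=0$, so $T_n=R_n+\alpha PU_n$ is routable with memory $k+3$.

For large $\alpha$, Rouché's theorem places all zeros of $T_n$ in the open disk. Their product has modulus $1/\alpha$, so $\sigma_n=\alpha\sigma_{\rm L}$. A coalition of size $k$ omits some seller $i\le k+1$, and its filters all vanish at $a_i$. ∎

The variance results use a lower bound and a matching construction.

**Lemma 4.** *Let $F$ be a tuple in $\mathbb H^2$ satisfying (1). Let $V_n$ and $Q$ be inner functions, positive at $0$, such that $V_n$ divides both $F_n$ and $Q$. Put $x=\frac1N\sum_nV_n(0)^{-2}$ and $y=Q(0)^{-2}$. If $x>1$, then $y>x$ and $\tau(F)\ge\Lambda(x,y)$.*

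**Proof.** Let $O_n=F_n/V_n$ and $W_n=Q/V_n$. Market clearing gives $\sum_n\langle O_n,W_n\rangle=\sum_n\langle F_n,Q\rangle=NQ(0)$. Since $O_n(0)W_n(0)=Q(0)/V_n(0)^2$,

$$\frac1N\sum_n\big\langle O_n-O_n(0),\,W_n-W_n(0)\big\rangle=\frac{1-x}{\sqrt y}.$$

The averages of $\|O_n-O_n(0)\|^2$ and $\|W_n-W_n(0)\|^2$ are $1+\tau(F)-x$ and $1-x/y$. By Cauchy–Schwarz,

$$(x-1)^2/y\le(1+\tau(F)-x)(1-x/y).\tag{A4}$$

This forces $y>x$ and rearranges to the claim. ∎

**Lemma 5.** *For $1\le m\le N-1$, $y>1$ and $\delta>0$, some neutral finite-memory routable policy has $\sigma_S=\sigma_{\rm L}\,y^{p_{|S|}(m)/2}$ for all $S$ and $\tau\le\Lambda(y^{m/N},y)+\delta$. In particular,*

$$\tau_k(\beta)\le\Lambda(y^{m/N},y)\quad\text{for }k\le m\le N-1\text{ and }y=\beta^{2/p_k(m)}.\tag{A5}$$

**Proof.** Let $b=y^{-1/(2N)}$ and $\omega=e^{2\pi i/N}$. With indices modulo $N$, define

$$B_j=\frac{b-\omega^jz}{1-b\,\omega^jz},\qquad V_n=\prod_{j=n+1}^{n+m}B_j,\qquad Q=\prod_{j=1}^NB_j=\frac{b^N-z^N}{1-b^Nz^N}.$$

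The polynomial $(1-b^Nz^N)\sum_nV_n$ has degree at most $N$ and is invariant under $z\mapsto\omega z$. It is therefore a combination of $1$ and $z^N$, so $\frac1N\sum_nV_n=c_0+c_1Q$ for some constants. Evaluation at $0$ and $\infty$ gives $b^{\pm m}=c_0+c_1b^{\pm N}$, whence

$$c_1=\frac{b^{-m}-b^m}{b^{-N}-b^N}\in(0,1),\qquad c_0=\frac{b^{m-N}-b^{N-m}}{b^{-N}-b^N}>0.$$

Put $W_n=Q/V_n$ and

$$F_n=\frac{V_n-c_1Q}{c_0}=V_n\,\frac{1-c_1W_n}{c_0}.$$

Then $F$ is a block. In the notation of Lemma 4, $O_n-O_n(0)=-(c_1/c_0)(W_n-W_n(0))$ for every $n$. So (A4) is an equality, and $\tau(F)=\Lambda(y^{m/N},y)$.

Since $c_1<1$, the factor $1-c_1W_n$ has no zeros in the closed disk. The only zeros there are those of the $B_j$, each shared by exactly $m$ sellers. The total weight is $N\log(1/b)=\frac12\log y$.

Apply Lemma 3 with equal fractions to the $N!$ relabelings of $F$. Every set of size $m$ receives weight $\frac12\log y/\binom Nm$. A fraction $p_{|S|}(m)$ of these sets contain $S$, which gives the stated profile. ∎

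We record one more inequality. Let $\ell_j=\sum_Aw_A\,p_j(|A|)$, which by (2) is the average of $\log(\sigma_S/\sigma_{\rm L})$ over $|S|=j$. For $j\le k\le N-1$ and $m\le N-1$,

$$p_k(m)\le p_j(m)\prod_{i=j}^{k-1}\frac{N-1-i}{N-i}=\frac{N-k}{N-j}\,p_j(m).\tag{A6}$$

Every policy feasible for $\tau_k(\beta)$ has $\ell_k\ge\log\beta$. With $u=\beta^{2/(N-k)}$, it therefore satisfies

$$e^{2\ell_j}\ge u^{N-j}\qquad(1\le j\le k).\tag{A7}$$

**Proof of Proposition 3.** The upper bounds are (A5), with $m=1$ in (a) and $m=N-1$ in (b). For the lower bounds, fix a feasible policy with tax $\tau$.

(a) Apply Lemma 4 with $V_n=I_n$ and $Q=\prod_nI_n$. By neutrality, $x\ge\beta^2$ and $y=x^N$. The function

$$\Lambda(x,x^N)=(1-x^{-1})\Big(1+\frac1{x^{-1}+\dots+x^{1-N}}\Big)$$

is increasing. Hence $\tau\ge\Lambda(\beta^2,\beta^{2N})$, which is the stated value.

(b) First let $k=N-1$. Write $J_j=J_{[N]\setminus\{j\}}$, so that $J_j(0)\le1/\beta$. Apply Lemma 4 with $Q=\prod_jJ_j$ and $V_n=Q/J_n$. Define $v$ by $1/v=\frac1N\sum_jJ_j(0)^2$. Then $v\ge\beta^2=u$ and $x=y/v$, and the AM–GM inequality gives $y\ge v^N$. Thus

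$$\tau\ge\frac{(y/v-1)(1-1/y)}{1-1/v}\ge\Theta(v)\ge\Theta(u),$$

because the middle expression increases in $y$ and $\Theta$ is increasing.

Now let $k\ge2$ and $u\ge N$. Apply Lemma 4 with $V_n=I_n$ and $Q=\prod_AJ_A$. Then $\log y=2\sum_Aw_A$, and by neutrality $\log x=2\ell_1$. By (A7), $x=u^{N-1}v$ for some $v\ge1$.

Inequality (A6) with $j=2$ gives $p_k(m)\le\frac{(N-k)(m-1)}{N(N-2)}$ for $1\le m\le N-1$. Therefore

$$N\log x-\log y=2\sum_Aw_A(|A|-1)\ge N(N-2)\log u,$$

which says that $y\le(uv)^N$. Since $\Lambda$ decreases in its second argument,

$$\tau\ge\Lambda\big(u^{N-1}v,(uv)^N\big)=\Big(1-\frac1{u^{N-1}v}\Big)\frac{(uv)^N-1}{uv^{N-1}-1}.$$

The first factor increases in $v$. The derivative of the logarithm of the second factor with respect to $\log v$ is at least $N-(N-1)\frac u{u-1}$, which is nonnegative as $u\ge N$. The bound is therefore smallest at $v=1$, where it equals $\Theta(u)$. ∎

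**Proof of Proposition 4(a).** Let $\rho_m=m/(N-m)$. For a routable policy, put $g_n=T_n-1$, $R=\sum_Aw_A$ and $Z=2\sum_Aw_A\rho_{|A|}$. We first show that

$$\tau\ge Z-O(R^2),\tag{A8}$$

with constants depending only on $N$.

For a family $\mathcal A$ of sets, let $J_{\mathcal A}=\prod_{A\in\mathcal A}J_A$, $w(\mathcal A)=\sum_{A\in\mathcal A}w_A$ and $\chi_{\mathcal A}=1-J_{\mathcal A}$. For inner functions $X,Y$ positive at $0$, integrating $(1-\operatorname{Re}X)(1-\operatorname{Re}Y)\ge0$ gives

$$\operatorname{Re}\langle X,Y\rangle\ge2X(0)+2Y(0)-2-X(0)Y(0),$$

with equality if $X=1$ or $Y=1$. Take $X=J_{\mathcal A\setminus\mathcal C}$ and $Y=J_{\mathcal C\setminus\mathcal A}$, so that

$$\langle\chi_{\mathcal A},\chi_{\mathcal C}\rangle=1-e^{-w(\mathcal A)}-e^{-w(\mathcal C)}+\langle X,Y\rangle.$$

Expanding the exponentials yields

$$\operatorname{Re}\langle\chi_{\mathcal A},\chi_{\mathcal C}\rangle\ge2w(\mathcal A\cap\mathcal C)-O(R^2).\tag{A9}$$

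When one family contains the other, (A9) is an equality up to $O(R^2)$.

For $1\le j\le N-1$, let $\mathcal C_j=\{A:|A|\ge j\}$ and $\mathcal A_{nj}=\{A\in\mathcal C_j:n\in A\}$. Let $d_j=\rho_j-\rho_{j-1}>0$ and $c_j=d_j+\mathbf 1\{j=1\}$. Define the test functions

$$\gamma_n=\sum_jd_j\,\chi_{\mathcal C_j}-\sum_jc_j\,\chi_{\mathcal A_{nj}}.$$

Since $J_{\mathcal A_{nj}}$ divides $T_n$, we have $-\langle g_n,\chi_{\mathcal A_{nj}}\rangle=2\sinh w(\mathcal A_{nj})\ge2w(\mathcal A_{nj})$. The first sum in $\gamma_n$ does not depend on $n$, and $\sum_ng_n=0$. Hence

$$\frac1N\sum_n\operatorname{Re}\langle g_n,\gamma_n\rangle\ge2\sum_Aw_A\frac{|A|}N(1+\rho_{|A|})=Z.$$

In $\|\gamma_n\|^2$, products within either sum involve nested families. Products across the two sums carry a negative sign. So (A9) gives

$$\|\gamma_n\|^2\le2\sum_Aw_A\big(\rho_{|A|}-(1+\rho_{|A|})\mathbf 1\{n\in A\}\big)^2+O(R^2).$$

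As $\frac mN+\frac{N-m}N\rho_m^2=\rho_m$, the right side averages over $n$ to $Z+O(R^2)$. Now (A8) follows from $\|g_n\|^2\ge2\operatorname{Re}\langle g_n,\gamma_n\rangle-\|\gamma_n\|^2$.

Since $I_n(0)^{-2}\le\|T_n\|^2=1+\|g_n\|^2$, we have $R\le-\sum_n\log I_n(0)\le N\tau/2$. Let $\kappa=\min_{k\le m\le N-1}\rho_m/p_k(m)$. A feasible policy has $Z\ge2\kappa\ell_k\ge2\kappa\log\beta$, so (A8) gives

$$\tau_k(\beta)+O(\tau_k(\beta)^2)\ge2\kappa\log\beta.$$

Conversely, $\Lambda(y^{m/N},y)\sim\rho_m\log y$ as $y\downarrow1$. Thus (A5) gives $\tau_k(\beta)\le(2\kappa+o(1))\log\beta$, and the limit equals $\kappa$.

Finally, minimizing $\rho_m/p_k(m)$ amounts to maximizing $(N-m)\binom{m-1}{k-1}$. This quantity weakly increases from $m$ to $m+1$ exactly when $m\le N(k-1)/k$. The stated $m$ lies in $[k,N-1]$ and is therefore optimal. ∎

**Proof of Proposition 4(b).** *Lower bound.* Fix a feasible policy, let $g_n=T_n-1$, and let $S$ be a uniformly random coalition of size $j\le k$. The function $\frac1j\sum_{n\in S}T_n$ equals $1$ at the origin and is divisible by $I_S$. Hence

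$$(\sigma_S/\sigma_{\rm L})^2\le1+\Big\|\frac1j\sum_{n\in S}g_n\Big\|^2.$$

Because $\sum_ng_n=0$, the last term has mean $\frac{N-j}{j(N-1)}\tau$. By Jensen's inequality and (A7), the left side has mean at least $u^{N-j}$. Thus $\tau\ge L$.

*Upper bound.* Let $s=\log u$ and $M=\min(N,1/s)$.

Suppose $M<4k$. By (A5) with $m=N-1$,

$$\tau_k(\beta)\le(u^{N-1}-1)\sum_{i=0}^{N-1}u^{-i}\le(u^{N-1}-1)(1+M).$$

Take $j=\min(k,\lceil1/s\rceil)$, so that $M\le4j$ and $u^{j-1}\le e$. Since $(1-u^{-i})/i$ decreases in $i$, the $j$th term in the definition of $L$ is at least $j\,u^{1-j}(u^{N-1}-1)$. Hence $\tau_k(\beta)\le5eL<19L$.

Suppose $M\ge4k$. Let $c=\lfloor M/(2k)\rfloor$, so that $c\ge M/(3k)$, and let $m=N-c\ge k$. Put $\xi=2\log\beta=s(N-k)$. Take $y$ as in (A5) and $x=y^{m/N}$.

The ratio $p_k(m)/p_1(m)$ is the probability that $k-1$ sellers drawn from $N-1$ avoid $c$ given ones. By a union bound it is at least $1-kc/N\ge1-M/(2N)$. Therefore

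$$\log x=\xi\,\frac{p_1(m)}{p_k(m)}\le\xi\Big(1+\frac MN\Big)\le\xi+\min(\xi,1).$$

Considering $\xi\le1$ and $\xi\ge1$ separately gives $x-1\le(e+1)(e^\xi-1)$. Since $k\le N/4$, we also have $\log y\ge\xi\ge\frac34sN$. Thus

$$\frac{\Lambda(x,y)}{x-1}=\frac{1-y^{-1}}{1-y^{-c/N}}\le\min\Big\{\frac Nc,\ 1+\frac N{c\log y}\Big\}\le1+\frac{4M}{3c}\le5k.$$

The term $j=k$ shows that $L\ge k(e^\xi-1)$. Hence $\tau_k(\beta)\le5(e+1)L<19L$. ∎
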